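# Parabolic target space for non-exceptional symmetric cones and complementarity problems with solution-dependent weights

Claude

*Autonomous unpublished manuscript*

**Abstract** The parabolic target space (PTS) approach relaxes the equations $u_iv_i=w_i^2$ to inequalities that are jointly convex in $u$, $v$ and $w$. We ask what replaces these inequalities when the variables are noncommuting matrices. For Euclidean Jordan algebras of rank $r$ without an exceptional factor, the answer is the operator inequality $P(u,v)\succeq P(w)$, where $P$ is the quadratic representation. For the resulting cone, a version of the cone of Pisier's operator Hilbert space, we construct a self-concordant barrier with the optimal parameter $2r$. On strictly feasible monotone problems, it gives a PTS with a full matrix target and the same closed-form control barrier as on the orthant. The weight may also depend on the solution, as a sum of squares of affine functions. If the corresponding gap function is convex and a strictly feasible point is given, such problems are solved with $O(\sqrt r\ln(1/\varepsilon))$ linear systems, where $\varepsilon$ is measured relative to the initial data. Weakening the convexity condition by any fixed factor makes solvability NP-hard.

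**Keywords** Interior-point algorithm · Parabolic target space · Weighted complementarity · Symmetric cones · Self-concordant barrier

**Mathematics Subject Classification** 90C51 · 90C33 · 90C22

## 1 Introduction

We study the *complementarity problem with solution-dependent weights*

$$x=(u,v,b_1,\dots,b_m)\in\mathcal A,\qquad u,v\in K,\qquad u\circ v=p+\sum_{i=1}^m b_i^2. \tag{WCP}$$

Here $(V,\circ)$ is a Euclidean Jordan algebra of rank $r$ with cone of squares $K$, $p\in K$, $m\ge0$, and $\mathcal A\subset V^{m+2}$ is an affine subspace with direction space $\mathcal L$. We make two assumptions throughout.

**(A1)** No factor of $V$ is the 27-dimensional exceptional algebra. Thus $K$ is any product of orthants, Lorentz cones, and real, complex or quaternion semidefinite cones.

**(A2)** $\dim\mathcal L=\dim V$, and $\langle u,v\rangle\ge\sum_i\|b_i\|^2$ on $\mathcal L$.

For $m=0$, this is the monotone weighted problem of Potra [15], whose existence theory can be found in [1, 8, 17]. For $m>0$, the weight moves with the solution. An example is the matrix equation $u=(p+\sum_i(A_iu+c_i)^2)^{1/2}$, where the linear maps $A_i$ satisfy $\sum_iA_i^*A_i\preceq I$.

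The PTS was introduced by Nesterov [9] for linear programming. E.-Nagy, Illés, Nesterov and Rigó [3] extended it to (WCP) with $V=\mathbb R^n$ and $m=0$. They use the convex constraints $u_iv_i\ge w_i^2$ and $\langle u,v\rangle\le w_0$, in which the target $t=(w_0,w)$ is a variable. Minimizing the barrier of these constraints over $(u,v)$ gives

$$\phi(t)=-(r+1)\ln\frac{w_0-\|w\|^2}{r+1}, \tag{1}$$

with $r=n$, whatever the problem data are. Does this identity depend on commutativity?

The two obvious matrix versions of $u_iv_i\ge w_i^2$ fail. The set $\{u,v\succeq0:\ u\circ v\succeq w^2\}$ is not convex even for $w=0$: it contains $(u,0)$ and $(0,v)$, while $u\circ v$ may be indefinite. The set $\{u\succ0,\ v\succeq wu^{-1}w\}$ is convex but too small: together with $\langle u,v\rangle\le\|w\|^2$, it forces $u$ and $w$ to commute.

The closest earlier work is that of E.-Nagy, Nesterov and Rigó [4]. Their *hyperbolic coupling* is the second set above with scalar $w$. It gives a PTS with one scalar target for each factor of the cone, so the weights are multiples of the identity on each factor.

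We obtain a target ranging over all of $V$. Under (A1) and (A2), our results are as follows.

- The cone $P(u,v)\succeq\sum_iP(b_i)$, $u,v\in K$, has a self-concordant barrier with parameter $2r$. This value is optimal and independent of $m$ (Theorem 2.4).
- For strictly feasible problems, this barrier gives (1) exactly (Theorem 2.5), and (WCP) becomes a convex feasibility problem (Corollary 2.6).
- From a given strictly feasible point, an explicit algorithm solves (WCP) with an iteration bound of the same form as in [3] (Theorem 5.1 and Proposition 5.2).

Proposition 5.3 shows that the constant in (A2) cannot be improved unless P = NP.

The cone itself is known in another field. For complex Hermitian matrices, it is the positive cone of the self-dual operator system that Ng and Paulsen [12] built from Pisier's space $OH$ [14]. Our contribution is the barrier and its connection with weighted complementarity. The only earlier barriers for this cone that we know of are general-purpose ones, such as the universal barrier [11], whose parameter bound is of the order of the dimension $(m+2)\dim V$.

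Several ideas are borrowed. The formula for the barrier resembles Gurvits' capacity [6]. Infinite-dimensional descriptions of $OH$, in the spirit of our lifting, appear in [7, 14]. Lemma 2.3 is the compatibility calculation of [11], also used in [4]. The sign argument in Theorem 2.5 follows variational proofs of Minty's theorem [16]. Permenter [13] also works with exactly centered but infeasible points. The greedy step and the merit function come from [3].

We use the following notation; see [5] for background. The unit is $e$, $\Omega=\operatorname{int}K$, and $\langle u,v\rangle=\operatorname{tr}(u\circ v)$. The symbols $\operatorname{tr}$ and $\det$ denote the Jordan trace and determinant. We write $L_ug=u\circ g$, $P(u,v)=L_uL_v+L_vL_u-L_{u\circ v}$ and $P(u)=P(u,u)$.

By (A1), $V$ is a unital Jordan algebra of symmetric matrices inside a full algebra $\mathcal B$ of real block-diagonal matrices, with one block for each simple factor. Then $u\circ v=\frac12(uv+vu)$ and $P(u,v)g=\frac12(ugv+vgu)$. We weight the traces of the blocks so that they extend $\operatorname{tr}$, and put $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ on $\mathcal B$. This representation is used only in proofs.

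The orthogonal projection $\Pi:\mathcal B\to V$ maps positive semidefinite matrices into $K$, because $K$ is self-dual. It commutes with $X\mapsto aXa$ for $a\in V$, because this map is self-adjoint and preserves $V$. The spectral norm of $a\in V$ is at most $\|a\|$. For $u\in\Omega$, the formula $L_u^{-1}y=2\int_0^\infty \exp(-su)\,y\exp(-su)\,ds$ shows that $L_u^{-1}\Omega\subset\Omega$. The facts (S1)–(S3) on self-concordance are listed in the Appendix.

## 2 From the weighted problem to a convex feasibility problem

### 2.1 The coupling cone and its barrier

For $x=(u,v,b_1,\dots,b_m)$, define

$$N(x)=u\circ v-\sum_ib_i^2,\qquad Q(x)=\operatorname{tr}N(x),\qquad G(x)=P(u,v)-\sum_iP(b_i).$$

The associated symmetric bilinear maps are $N(x,x')$ and $Q(x,x')$. The operator $G(x)$ is self-adjoint on $V$, and $G(x)e=N(x)$. Let

$$\mathcal C_m=\{x:\ u,v\in\Omega,\ G(x)\succ0\},$$

$$f(x)=r+\max_{k\in\Omega}\big\{2\ln\det k-\langle k,G(x)k\rangle\big\},\qquad x\in\mathcal C_m. \tag{2}$$

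For $V=\mathbb R^n$, this is $f(x)=-\sum_j\ln N(x)_j$, as in [3]. Note also that $\mathcal C_0=\Omega\times\Omega$.

The objective in (2) is strongly concave. Its maximizer $k(x)$ is the unique solution in $\Omega$ of

$$G(x)k=k^{-1}, \tag{3}$$

so $k(\cdot)$ and $f$ are smooth. For $a\in\Omega$, let $a\cdot x$ be obtained by applying $P(a)$ to every component of $x$. Then $G(a\cdot x)=P(a)G(x)P(a)$. Hence $\mathcal C_m$ is invariant under this scaling, and

$$f(a\cdot x)=f(x)-4\ln\det a,\qquad N\big(k(x)^{1/2}\cdot x\big)=e. \tag{4}$$

Formula (2) does not display any convexity in $x$. We therefore represent $f$ as a minimum.

A *lift* of $x$ is a square-summable family $Y=(Y_{ij})$ in $\mathcal B$, with $1\le i\le m$ and $j\ge0$, such that

$$Y_{i0}=b_i,\qquad Y_{ij}^T=(-1)^jY_{ij}.$$

The pairs $(x,Y)$ form a Hilbert space. For $u\in\Omega$, put

$$B_{ij}=Y_{ij}+Y_{i,j+1},\qquad R=v-\Pi\sum_{i,j}B_{ij}^Tu^{-1}B_{ij}.$$

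On the open set $\hat{\mathcal C}=\{(x,Y):u,R\in\Omega\}$, define the smooth function

$$\hat f(x,Y)=-\ln\det R-\ln\det u.$$

**Lemma 2.1** *If $(x,Y)\in\hat{\mathcal C}$, then $x\in\mathcal C_m$ and $f(x)\le\hat f(x,Y)$.*

*Proof* Fix $g\in V$. Put $X_{ij}=u^{-1/2}B_{ij}gu^{1/2}$ and $c_{ij}=\operatorname{tr}(gY_{ij}^TgY_{ij})$. One of $Y_{ij}$, $Y_{i,j+1}$ is symmetric and the other is skew-symmetric, so $\operatorname{tr}(gY_{ij}gY_{i,j+1})=0$. Therefore

$$\|X_{ij}\|^2\ge(-1)^j\operatorname{tr}X_{ij}^2=(-1)^j\operatorname{tr}(gB_{ij}gB_{ij})=c_{ij}-c_{i,j+1}.$$

Since $c_{ij}\to0$, summation gives $\sum_j\|X_{ij}\|^2\ge\langle g,P(b_i)g\rangle$. Consequently,

$$\langle g,G(x)g\rangle\ge\langle v,gug\rangle-\sum_{i,j}\|X_{ij}\|^2=\langle R,gug\rangle.$$

The last expression is positive for $g\ne0$, and $v\succeq R$. Thus $x\in\mathcal C_m$. For $k\in\Omega$, applying $s\ge1+\ln s$ to the eigenvalues of $P(R^{1/2})(kuk)$ gives

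$$\langle R,kuk\rangle\ge r+\ln\det R+\ln\det u+2\ln\det k.$$

Substitution in (2) yields $f\le\hat f$. □

**Lemma 2.2** *If $u\in\Omega$ and $N(x)\in\Omega$, then $x\in\mathcal C_m$. Moreover, every $x\in\mathcal C_m$ has a lift $Y(x)$, smooth in $x$, such that $(x,Y(x))\in\hat{\mathcal C}$ and $\hat f(x,Y(x))=f(x)$.*

*Proof* Let $u\in\Omega$. Starting from $Y_{i0}=b_i$, define $Z_{ij}$ and $Y_{i,j+1}$ by

$$Y_{ij}=\tfrac12(uZ_{ij}+Z_{ij}u),\qquad Y_{i,j+1}=\tfrac12(uZ_{ij}-Z_{ij}u).$$

In an eigenbasis of $u$, the map $\Gamma_u:Y_{ij}\mapsto Y_{i,j+1}$ multiplies entry $(s,s')$ by $(\lambda_s-\lambda_{s'})/(\lambda_s+\lambda_{s'})$. It exchanges symmetric and skew-symmetric matrices, it is rational in $u$, and $\|\Gamma_u\|<1$. Thus $Y$ is a lift. As the sum of a Neumann series, it depends smoothly on $x$.

We have $B_{ij}=uZ_{ij}$ and $Z_{ij}^T=(-1)^jZ_{ij}$. Hence

$$u\circ(B_{ij}^Tu^{-1}B_{ij})=\frac{(-1)^j}2\big((uZ_{ij})^2+(Z_{ij}u)^2\big)=Y_{ij}^TY_{ij}-Y_{i,j+1}^TY_{i,j+1}.$$

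The sum over $j$ telescopes, so $\sum_jB_{ij}^Tu^{-1}B_{ij}=L_u^{-1}b_i^2$ and $R=L_u^{-1}N(x)$. The first claim now follows from Lemma 2.1.

If $N(x)=e$, then $R=u^{-1}$ and $k(x)=e$, so $\hat f(x,Y)=0=f(x)$. Replacing $(x,Y)$ by $(a\cdot x,aYa)$ replaces $R$ by $aRa$ and subtracts $4\ln\det a$ from $\hat f$. By (4), the second claim follows by lifting $k(x)^{1/2}\cdot x$ and scaling back. □

**Lemma 2.3** *The set $\hat{\mathcal C}$ is convex. Along every line in it, $\hat f''\ge0$ and $|\hat f'''|\le2(\hat f'')^{3/2}$.*

*Proof* Along a line, write $u+\alpha h$ and $B_{ij}+\alpha\dot B_{ij}$. With $C_{ij}=\dot B_{ij}-hu^{-1}B_{ij}$, we have

$$B_{ij}+\alpha\dot B_{ij}=(u+\alpha h)u^{-1}B_{ij}+\alpha C_{ij}.$$

Thus $R(\alpha)$ is an affine function minus $\alpha^2\Pi\sum C_{ij}^T(u+\alpha h)^{-1}C_{ij}$. So $R$ is concave with respect to $K$, and $\hat{\mathcal C}$ is convex.

Put $\eta=\|u^{-1/2}hu^{-1/2}\|$. The same formula gives

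$$R^{-1/2}R(\alpha)R^{-1/2}=e+\alpha R_1-\alpha^2R_2+\alpha^3R_3+O(\alpha^4),$$

where $R_2\succeq0$ and $\pm R_3\preceq\eta R_2$. Let $\zeta=\|R_1\|$ and $\chi=2\operatorname{tr}R_2$. At $\alpha=0$, the second derivative of $-\ln\det R(\alpha)$ is $\zeta^2+\chi$, and the third is $-2\operatorname{tr}R_1^3-6\langle R_1,R_2\rangle-6\operatorname{tr}R_3$. Hence $\hat f''=\zeta^2+\chi+\eta^2$. With $s=\zeta+\eta$,

$$|\hat f'''|\le2\zeta^3+3s\chi+2\eta^3=s(3\hat f''-s^2)\le2(\hat f'')^{3/2}.\qquad\square$$

**Theorem 2.4** *Under (A1), the cone $\mathcal C_m$ is convex and $f$ is a logarithmically homogeneous self-concordant barrier for it with parameter $2r$. No self-concordant barrier for $\mathcal C_m$ has a smaller parameter.*

*The map $\iota(x)=k(x)\cdot x$ is an involution of $\mathcal C_m$, homogeneous of degree $-1$, and*

$$Df(x)[h]=-2Q(\iota(x),h). \tag{5}$$

*In particular, the closure $\overline{\mathcal C}_m$ is self-dual with respect to $Q(\cdot,\cdot)$.*

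*Proof* By Lemmas 2.1 and 2.2, $\mathcal C_m$ is the projection of $\hat{\mathcal C}$, and $f(x)=\min_Y\hat f(x,Y)$. So $\mathcal C_m$ and $f$ are convex.

Fix $x\in\mathcal C_m$ and a direction $h$. The families $Y(x)+\alpha DY(x)[h]$ and $Y(x+\alpha h)$ are both lifts of $x+\alpha h$. They differ by $O(\alpha^2)$, and the second one minimizes $\hat f(x+\alpha h,\cdot)$. Therefore

$$\hat f\big(x+\alpha h,\ Y(x)+\alpha DY(x)[h]\big)=f(x+\alpha h)+O(\alpha^4).$$

The first three derivatives agree at $\alpha=0$, so Lemma 2.3 gives the self-concordance inequality for $f$.

To prove the barrier property, let a sequence in $\mathcal C_m$ converge to $x$ with $f$ bounded above. We show that $x\in\mathcal C_m$. Since $R\preceq v$, we have $f\ge-\ln\det u-\ln\det v$, so $u,v\in\Omega$ at the limit. Also, $G(x)\succeq0$ and the objective in (2) is bounded above at $x$.

After scaling, we may assume $u+v=2e$. Then $G(x)=I-S$, where $S=P(\frac{u-v}2)+\sum_iP(b_i)$ maps $K$ into $K$. Suppose that $G(x)g=0$ with $g\ne0$. Let $g_\pm$ be the positive and negative parts of $g$, and $|g|=g_++g_-$. Then

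$$\langle|g|,G(x)|g|\rangle=-4\langle g_+,Sg_-\rangle\le0,$$

so $G(x)|g|=0$. The objective in (2) is then unbounded along $k=e+s|g|$, a contradiction. Hence $x\in\mathcal C_m$.

Taking $a=\sqrt\lambda\,e$ in (4) gives $f(\lambda x)=f(x)-2r\ln\lambda$. The cone contains no line, since $u,v\in K$ and $\sum_i\|b_i\|^2\le\langle u,v\rangle$ on it. Its section with $b_i=0$ and $u,v$ diagonal in a fixed Jordan frame is an orthant of dimension $2r$. By (S2) and (S3), the parameter is $2r$ and is optimal.

Differentiating (2) at the maximizer gives (5). From (3), $k(\lambda x)=k(x)/\lambda$ and $k(\iota(x))=k(x)^{-1}$. This proves the claims about $\iota$, and self-duality follows from (5) and (S2). □

For $\xi>0$, let

$$\mathcal M_\xi=\{x:\ u\in\Omega,\ N(x)=\xi e\}.$$

This is the graph of $v=L_u^{-1}(\xi e+\sum_ib_i^2)$, and it lies in $\mathcal C_m$ by Lemma 2.2. By (3), a point $x\in\mathcal C_m$ lies in $\mathcal M_\xi$ exactly when $k(x)=e/\sqrt\xi$. This is also equivalent to $x=\xi\,\iota(x)$, because $\xi kuk=u$ has only one solution $k\in\Omega$. On $\mathcal M_\xi$, we have

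$$f(x)=-r\ln\xi,\qquad Df(x)=-\tfrac2\xi\,Q(x,\cdot). \tag{6}$$

### 2.2 Building the target space

For $t=(w_0,w)\in\mathbb R\times V$, put $\rho(t)=w_0-\|w\|^2$ and $\xi(t)=\rho(t)/(r+1)$. Let $\mathcal T=\{t:\rho(t)>0\}$. We write $(x,w)$ for $x$ with $w$ appended as $b_{m+1}$, and use the notation of Section 2.1 in $V^{m+3}$ as well. Define

$$F(x,t)=f(x,w)-\ln\big(w_0-Q(x)\big)$$

for $x\in\mathcal A$, $(x,w)\in\mathcal C_{m+1}$ and $Q(x)<w_0$.

We call $x^0\in\mathcal A\cap\mathcal C_m$ *strictly feasible*. For $m=0$, this is the usual notion. Let $\bar e=(e,e,0,\dots,0)$, and choose $\sigma>0$ with $x^0-\sigma\bar e\in\overline{\mathcal C}_m$. If $x\in\mathcal A$ and $(x,w)\in\overline{\mathcal C}_{m+1}$, then

$$\sigma\operatorname{tr}(u+v)\le2Q(x,x^0)\le Q(x)+Q(x^0). \tag{7}$$

The first inequality follows from self-duality, and the second from $Q(x-x^0)\ge0$. Thus a bound on $Q(x)$ bounds $x$.

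**Theorem 2.5** *Assume (A1), (A2), and that a strictly feasible point exists. Then $F$ is a self-concordant barrier with parameter $2r+1$, and its domain projects onto $\mathcal T$. For $t\in\mathcal T$, the function $F(\cdot,t)$ has a unique minimizer $x(t)$, and*

$$N(x(t))=w^2+\frac{w_0-\|w\|^2}{r+1}\,e,\qquad F(x(t),t)=\phi(t). \tag{8}$$

*Proof* By (A2), $Q$ is convex on $\mathcal A$. The first claim thus follows from Theorem 2.4 and (S3).

Let $\mathcal D$ be the projection of the domain. It is nonempty and open. It lies in $\mathcal T$, since $Q(x)-\|w\|^2>0$ on $\mathcal C_{m+1}$. For $t\in\mathcal D$, the domain of $F(\cdot,t)$ is bounded by (7), so there is a unique minimizer $x$.

Put $s=w_0-Q(x)$, $z=(x,w)$ and $z'=s\,\iota(z)$. By (5), stationarity says that $z-z'$ is $Q$-orthogonal to $\mathcal L\times\{0\}$.

We claim that $Q(z-z')\le0$. Otherwise $z-z'$ and $\mathcal L\times\{0\}$ would span a subspace of dimension $\dim V+1$ on which $Q\ge0$. This is impossible, because $Q$ is negative definite on $\{u+v=0\}$, which has codimension $\dim V$.

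On the other hand, $\iota(z)=z'/s$ and $\iota(z')=z/s$. Hence (5) gives

$$\big(Df(z)-Df(z')\big)[z-z']=\tfrac2s\,Q(z-z').$$

Strict convexity of $f$ forces $z=z'$, so $z\in\mathcal M_s$. Then $s=\rho(t)-Q(z)=\rho(t)-rs$, that is, $s=\xi(t)$. Together with (6), this proves (8) on $\mathcal D$.

Finally, let points of $\mathcal D$ converge to $t\in\mathcal T$. Their minimizers are bounded by (7), and the minimal values are bounded by (8). The barrier property gives $t\in\mathcal D$. So $\mathcal D$ is open and closed in the connected set $\mathcal T$, and $\mathcal D=\mathcal T$. □

Put $w^*=p^{1/2}$ and $t^*=(\operatorname{tr}p,w^*)$.

**Corollary 2.6** *Under the assumptions of Theorem 2.5, the solution set of (WCP) is the nonempty compact convex set*

$$\{x\in\mathcal A:\ (x,w^*)\in\overline{\mathcal C}_{m+1},\ Q(x)\le\operatorname{tr}p\}.$$

*Proof* On this set, $G=G(x,w^*)\succeq0$ and $\langle e,Ge\rangle\le0$. Hence $N(x)-p=Ge=0$. Conversely, if $x$ solves (WCP), then $N(x+s\bar e)-p\succeq s^2e$ for $s>0$. Lemma 2.2 shows that $(x,w^*)\in\overline{\mathcal C}_{m+1}$, and $Q(x)=\operatorname{tr}p$.

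The set is compact by (7). The points $x(t)$ are also bounded as $t\to t^*$, and by (8) their limit points solve (WCP). □

**Remark 2.7** The analysis of the long-step method in [3, Sections 4 and 5] uses the self-concordance of $F$ and formula (1). That method can therefore be run with our $F$, given an oracle for (2). The algorithm below needs no such oracle.

## 3 Parabolic target-space algorithm

Let $x\in\mathcal A$ with $u\in\Omega$, let $t\in\mathcal T$, and write $\xi=\xi(t)$. Define

$$\bar v=L_u^{-1}\Big(\sum_ib_i^2+w^2+\xi e\Big),\qquad \bar z=(u,\bar v,b_1,\dots,b_m,w)\in\mathcal M_\xi. \tag{9}$$

Given a new target $t^+$, put $\xi^+=\xi(t^+)$ and $\lambda=\sqrt{\xi^+/\xi}$. We intersect $\mathcal A\times\{w^+\}$ with the tangent plane of $\mathcal M_{\xi^+}$ at $\lambda\bar z$. This is the linear system

$$x^+\in\mathcal A,\qquad \tfrac12(u\circ v^++\bar v\circ u^+)-\sum_ib_i\circ b_i^+=w\circ w^++\sqrt{\xi\xi^+}\,e. \tag{10}$$

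As in [3], let $\ell(t)=\rho(t)+\|w-w^*\|^2$ and $\mu^*(t)=\ell(t)^2/\rho(t)$.

> **Algorithm 1**
>
> **Input:** $x^0\in\mathcal A$ with $u^0\in\Omega$ and $N(x^0)\in\Omega$, and an accuracy $\varepsilon>0$.
>
> Let $\xi^0$ be the least eigenvalue of $N(x^0)$, and $t^0=\big(Q(x^0)+\xi^0,\ (N(x^0)-\xi^0e)^{1/2}\big)$. Set $(x,t):=(x^0,t^0)$.
>
> **While** $\mu^*(t)>\varepsilon$:
> 1. Set $\alpha:=\dfrac{\rho(t)}{50\sqrt{r+1}\,\ell(t)}$ and $t^+:=t+\alpha(t^*-t)$.
> 2. Compute $\bar v$ from (9) and $x^+$ from (10).
> 3. Set $(x,t):=(x^+,t^+)$.

An iteration solves two linear systems of order $\dim V$. The input is strictly feasible by Lemma 2.2. Proposition 5.2 reduces any other strictly feasible start to this form.

## 4 Analysis of Algorithm 1

Let $\|h\|_z^2=D^2f(z)[h,h]$. We measure proximity by

$$\delta(x,t)=\|d\|_{\bar z},\qquad d=(x,w)-\bar z.$$

Only the $v$-component of $d$ can be nonzero, so $Q(d)=0$. We also use

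$$\Psi_\xi(z)=f(z)+Q(z)/\xi+r\ln\xi-r.$$

**Lemma 4.1** *Let $\bar z\in\mathcal M_\xi$.*

*(i) If $N(\bar z,h)=0$, then $Q(h,\cdot)=-\frac\xi2D^2f(\bar z)[h,\cdot]$.*

*(ii) If also $\eta=\|h\|_{\bar z}<1$, then $\bar z+h\in\mathcal C_{m+1}$ and $\Psi_\xi(\bar z+h)\le\eta^3/(3(1-\eta))$.*

*(iii) If $Q(d)=0$ and $\bar z+d\in\mathcal C_{m+1}$, then $\Psi_\xi(\bar z+d)\ge\omega(\|d\|_{\bar z})$.*

*Proof* The equation $N(\bar z,h)=0$ describes the tangent space of $\mathcal M_\xi$. Differentiating the second identity of (6) along $\mathcal M_\xi$ gives (i). Also by (6), for every displacement $h$ within the cone,

$$\Psi_\xi(\bar z+h)=f(\bar z+h)-f(\bar z)-Df(\bar z)[h]+Q(h)/\xi.$$

Now (S1) gives (iii). In case (ii), $Q(h)/\xi=-\eta^2/2$ by (i). So (S1) gives the upper bound $\omega_*(\eta)-\eta^2/2=\sum_{j\ge3}\eta^j/j$. □

**Lemma 4.2** *Let $x\in\mathcal A$, $u\in\Omega$ and $t,t^+\in\mathcal T$. Suppose that $\delta(x,t)\le\frac1{20}$ and*

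$$\gamma:=\Big(\frac{2\|w^+-w\|^2}\xi+2r(\lambda-1)^2\Big)^{1/2}\le\frac1{30}.$$

*Then (10) has a unique solution. It satisfies $(x^+,w^+)\in\mathcal C_{m+1}$ and $\delta(x^+,t^+)\le\frac1{20}$.*

*Proof* A solution of the homogeneous system is a vector $h\in\mathcal L\times\{0\}$ with $N(\bar z,h)=0$. By (A2) and Lemma 4.1(i), $0\le Q(h)=-\frac\xi2\|h\|_{\bar z}^2$, so $h=0$. The system is square, hence uniquely solvable.

Write $(x^+,w^+)=\lambda\bar z+h$. Equation (10) says that $N(\bar z,h)=0$. Put $\eta=\|h\|_{\bar z}$, $\delta=\delta(x,t)$ and $\theta=\sqrt{2r}\,|\lambda-1|\le\gamma$. Since $x^+-x\in\mathcal L$,

$$-\|w^+-w\|^2\le Q\big(h+(\lambda-1)\bar z-d\big).$$

We expand the right-hand side, using $Q(d)=Q(\bar z,h)=0$ and $Q(\bar z)=r\xi$. Lemma 4.1(i) gives $2Q(h)=-\xi\eta^2$ and $2|Q(h,d)|\le\xi\eta\delta$. By (6) and (S2),

$$2|Q(\bar z,d)|\le\xi\sqrt{2r}\,\delta. \tag{11}$$

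It follows that $\eta^2\le2\eta\delta+\gamma^2+2\theta\delta$. Hence $(\eta-\delta)^2\le(\gamma+\delta)^2$, and $\eta\le2\delta+\gamma\le\frac2{15}$.

Since $\lambda\ge1-\gamma/\sqrt2>0.97$, we have $\|h\|_{\lambda\bar z}=\eta/\lambda<0.14$. Apply Lemma 4.1(ii) at $\lambda\bar z\in\mathcal M_{\xi^+}$. It gives $(x^+,w^+)\in\mathcal C_{m+1}$, so the point (9) is defined for $(x^+,t^+)$. Lemma 4.1(iii) at that point yields

$$\omega\big(\delta(x^+,t^+)\big)\le\Psi_{\xi^+}(x^+,w^+)\le\frac{0.14^3}{3\cdot0.86}<0.0011<\omega\big(\tfrac1{20}\big).\qquad\square$$

## 5 Iteration bounds

**Theorem 5.1** *Assume (A1) and (A2). Let $x^0\in\mathcal A$ satisfy $u^0\in\Omega$ and $N(x^0)\in\Omega$, and let $0<\varepsilon\le\mu^*(t^0)$. Then Algorithm 1 is well defined and stops after at most*

$$\Big\lceil51\sqrt{r+1}\,\ln\frac{\mu^*(t^0)}\varepsilon\Big\rceil$$

*iterations. With $\sigma$ as in (7) and $\Theta=\max\{2Q(x^0),\operatorname{tr}p\}$, its output satisfies $x\in\mathcal A$, $u,v\in\Omega$ and*

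$$\Big\|u\circ v-p-\sum_ib_i^2\Big\|\le\frac{5\Theta}\sigma\sqrt\varepsilon.$$

*Proof* Initially $\xi(t^0)=\xi^0$ and $\bar v=v^0$, so $\delta=0$. Consider one iteration, and write $\Delta=\|w-w^*\|$, so that $\ell=\rho+\Delta^2$. Direct calculation gives

$$\ell^+=(1-\alpha)\ell,\qquad\rho^+=(1-\alpha)(\rho+\alpha\Delta^2).$$

Hence

$$|\lambda-1|\le|\lambda^2-1|\le\frac{\alpha\ell}\rho=\frac1{50\sqrt{r+1}},\qquad \frac{2\|w^+-w\|^2}\xi=\frac{2\rho\Delta^2}{50^2\ell^2}\le\frac1{2\cdot50^2}.$$

So $\gamma^2\le2.5/50^2<1/30^2$, and Lemma 4.2 applies at every iteration. Moreover,

$$\frac{\mu^*(t)}{\mu^*(t^+)}=1+\frac{\alpha\ell}{(1-\alpha)\rho}\ge1+\frac1{50\sqrt{r+1}}.$$

The iteration bound follows from $\ln(1+1/s)\ge1/(s+1)$.

At termination, $\rho$ and $\Delta^2$ are at most $\ell\le\mu^*\le\varepsilon$. The target lies on the segment $[t^0,t^*]$, so $w_0\le\Theta$. Put $z=(x,w)$. By (11),

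$$Q(z)\le\xi\big(r+\sqrt{2r}/20\big)\le2\rho.$$

Thus $Q(x)=Q(z)+\|w\|^2\le2\Theta$, and (7) gives $\operatorname{tr}(u+v)\le3\Theta/\sigma$. Since $Q(z)\ge0$,

$$\|G(z)\|\le\|u\|\|v\|+\sum_i\|b_i\|^2+\|w\|^2\le2\|u\|\|v\|\le\tfrac12\big(\operatorname{tr}(u+v)\big)^2.$$

As $G(z)\succ0$, we obtain

$$\|N(x)-w^2\|^2=\|G(z)e\|^2\le\|G(z)\|\,Q(z)\le(3\Theta/\sigma)^2\varepsilon.$$

Finally, $\|w^2-p\|\le\|w+w^*\|\,\Delta\le2\sqrt{\Theta\varepsilon}$. Self-duality gives $Q(x^0)\ge Q(\sigma\bar e)\ge\sigma^2$, so $\sqrt\Theta\le\Theta/\sigma$. Adding the two errors completes the proof. □

For noncommuting variables, a strictly feasible point need not satisfy $N(x^0)\in\Omega$. One extra scalar pair removes this restriction.

**Proposition 5.2** *Let $x^0$ be strictly feasible. Choose $\sigma>0$ with $x^0-2\sigma\bar e\in\overline{\mathcal C}_m$, and put $c=x^0-\sigma\bar e$. Consider (WCP) on $V\times\mathbb R$ with the affine constraints*

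$$x'+\theta c\in\mathcal A,\qquad\kappa=2Q(c,x')+\theta Q(c).$$

*Here $\theta$ and $\kappa$ are the new coordinates of $u$ and $v$, and the new coordinates of $p$ and the $b_i$ are zero.*

*This problem satisfies (A1) and (A2), and $x'=\sigma\bar e$, $\theta=1$ is an admissible input for Algorithm 1. If an iterate has residual at most $\varepsilon$, then $x=x'+\theta c$ is strictly feasible for the original problem, $\theta\le\sqrt\varepsilon/\sigma$, and*

$$\|N(x)-p\|\le\varepsilon+2\theta\|N(x',c)\|+\theta^2\|N(c)\|.$$

*Proof* The new affine space has dimension $\dim V+1$, and $Q(x')+\theta\kappa=Q(x'+\theta c)$. This gives (A2). By self-duality, $Q(c)\ge\sigma^2$ and $Q(c,x')\ge0$ for $x'\in\mathcal C_m$. So $\kappa>0$ at the starting point, where also $N(x')=\sigma^2e$.

At an iterate, $\theta>0$ and $(x',\pm w)\in\mathcal C_{m+1}$, where $w$ is the $V$-component of the target. Convexity gives $x'\in\mathcal C_m$, and then $x\in\mathcal C_m$. Also, $\theta^2\sigma^2\le\theta\kappa\le\varepsilon$. Expanding $N(x'+\theta c)$ gives the last claim. □

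The iterates $x'$ are bounded by (7), applied to the enlarged problem. Thus the reduction only raises the rank by one and changes the quantities under the logarithm.

**Proposition 5.3** *Fix $\beta>1$ and replace the inequality in (A2) by $\beta\langle u,v\rangle\ge\sum_i\|b_i\|^2$. Then deciding the solvability of (WCP) is NP-hard. This holds already for $V=\mathbb R^n$, $m=1$, $p=0$, with a point of $\mathcal A$ satisfying $u>0$ and $N(x)>0$ given.*

*Proof* Deciding whether $s=Ay+q$, $y,s\ge0$, $y\circ s=0$ has a solution is NP-complete [2]. Add a pair with $s_0=y_0+1$, and add $y_0$ to every other component of $s$. Complementarity forces $y_0=0$, so solvability is unchanged. A large $y_0$ gives a point with $y,s>0$. Denote the enlarged matrix again by $A$.

For a small rational $\tau>0$, put $u=v=y+\tau s$ and $b_1=y-\tau s$. Then $N(x)=4\tau\,y\circ s$. The conditions $u\ge0$ and $N(x)=0$ are therefore equivalent to the given complementarity conditions. On $\mathcal L$,

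$$\|b_1\|\le\frac{1+\tau\|A\|}{1-\tau\|A\|}\,\|u\|.$$

The factor is at most $\sqrt\beta$ for a $\tau$ of polynomial encoding length. □

## 6 Conclusion

The closed form (1) does not depend on commutativity. It holds for strictly feasible monotone problems over all non-exceptional symmetric cones, once $u_iv_i\ge w_i^2$ is read as $P(u,v)\succeq P(w)$. The same construction handles solution-dependent weights up to the threshold (A2).

The barrier (2) also applies outside complementarity. Setting $u=v=se$ gives a barrier with parameter $2r$ for the epigraph of $\lambda_{\max}(\sum_iP(b_i))^{1/2}$.

Our bounds count linear systems in exact arithmetic, and we report no numerical experiments. Formula (2) makes sense in the exceptional algebra, but our lifting needs a matrix representation, so we have not proved self-concordance there.

## Appendix: Facts on self-concordant functions

The following results are standard [10, 11]. Let $\omega(s)=s-\ln(1+s)$ and $\omega_*(s)=-s-\ln(1-s)$. Let $f$ be a smooth convex function on an open convex set without lines. Assume that $f\to\infty$ at the boundary and that $|D^3f(x)[h,h,h]|\le2\|h\|_x^3$.

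**(S1)** The Hessian of $f$ is positive definite. The quantity $f(x+h)-f(x)-Df(x)[h]$ is at least $\omega(\|h\|_x)$ whenever it is defined. If $\|h\|_x<1$, it is defined and at most $\omega_*(\|h\|_x)$.

**(S2)** Suppose that the domain is a cone and $f(\lambda x)=f(x)-\nu\ln\lambda$. Then $|Df(x)[h]|\le\sqrt\nu\|h\|_x$, that is, $f$ is a barrier with parameter $\nu$. Moreover, $\|h\|_{\lambda x}=\|h\|_x/\lambda$, and $-Df$ maps the domain onto the interior of the dual cone.

**(S3)** Barrier parameters add under sums and do not increase under affine restriction. The negative logarithm of a concave quadratic function is a barrier with parameter $1$. Every self-concordant barrier for $\mathbb R^n_+$ has parameter at least $n$.
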